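# Tight Competitive Bounds for Multiagent Path Finding with Malfunctioning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A Multiagent Path Finding (MAPF) schedule of makespan $\ell$ can be completed in $\ell+k$ turns despite $k$ one-turn malfunctions, either by pausing all agents or by the counter protocol of Fioravantes, Knop, Melissinos and Opler. We ask whether a better protocol can exploit the cases in which the malfunctions could have been absorbed. We assume that the initial schedule is optimal and that an agent breaks down when it first comes within a hidden distance of its target. Against the best repair in hindsight, the best competitive ratio is exactly $f+1$ for $f$ faulty agents, and $\Theta(\sqrt k)$ for $k$ malfunctions. Pausing attains both bounds. The lower bounds apply to centralized randomized protocols with unlimited computing power. They hold when both the protocol and the hindsight repair keep the planned routes, and also when both may replan freely.

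For fixed routes we obtain an exact gap on planar graphs of maximum degree $3$. Even if all malfunctions are known in advance, it is NP-hard to distinguish inputs that can be repaired in $\ell$ turns from inputs that need $\ell+k$.

## 1 Introduction

In MAPF, agents must travel through a graph from their sources to their targets without colliding. A schedule computed in advance can fail as soon as one agent is late. Fioravantes, Knop, Melissinos and Opler [4] study an adversary who causes $k$ malfunctions, each of which holds one agent in place for one turn. Their Check Counter Before Moving (CCBM) protocol finishes a schedule of length $\ell$ within $\ell+k$ turns. They also prove that, after one malfunction, it is NP-hard to decide whether inserting waits can keep the makespan at $\ell$, even on planar graphs of maximum degree $10$. They ask whether a heuristic can get around this hardness.

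The bound $\ell+k$ is tight for a simple reason: the adversary can hold back an agent that has no time to spare. But in that case no repair could have done better. This says nothing about the cases in which a good repair exists, and those are the reason to reorder agents or to replan. One may therefore hope for a protocol that always comes close to the best repair for the malfunctions that actually occur. We determine how close a protocol can come.

### 1.1 Our Results

Throughout, the initial schedule is optimal, and a breakdown is triggered by the agent's remaining distance to its target. Thus every repair, including the best one in hindsight, suffers all $k$ malfunctions. We write $f$ for the number of faulty agents.

We first observe that pausing everybody during each breakdown has competitive ratio at most $\min\{f+1,\,1+\sqrt k\}$. So does the order-preserving execution that CCBM implements (Theorem 1). Our main results are three matching or nearly matching lower bounds.

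* **Fixed routes, online** (Theorem 2). Every deterministic protocol can be forced to use $\ell+k$ turns on an input that has a repair of length $\ell$. A randomized protocol can be forced to do so with probability arbitrarily close to $1$.
* **Fixed routes, offline** (Theorem 3). With the malfunctions known in advance, it is NP-hard to tell $\ell$ from $\ell+k$. It is also NP-hard to approximate the best repair within $f+1-\varepsilon$ or within $k^{1/2-\varepsilon}$.
* **Free routes, online** (Theorem 5). If the protocol and the hindsight repair may both replan arbitrarily, every randomized protocol still has ratio at least $f+1$, and $\Omega(\sqrt k)$.

The first two results hold on planar graphs of maximum degree $3$, and the good repairs only insert waits. Theorem 3 thus widens the gap of [4, Theorem 1] from $1$ to $k$, the largest possible value, and lowers the degree from $10$ to $3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time fixed-route heuristic can guarantee to save even one turn on inputs where all $k$ could be saved. The third result uses fully occupied planar graphs of unbounded degree.

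### 1.2 Related Work

Pausing all agents is the ALLSTOP baseline of Čáp, Gregoire and Frazzoli [2]. Executions that preserve the planned order of visits to each vertex appear in [2, 6, 9], and CCBM enforces this order with counters. Later work seeks better executions by changing the order [3], by using the slack in the plan [5], or by choosing when to replan [13]. Our bounds limit the worst-case makespan guarantees of such approaches.

Besides [4], the closest hardness result is that of Kottinger et al. [7], who prove that minimizing the total number of inserted waits is APX-hard. Abrahamsen et al. [1] study the hardness of deciding whether agents on given paths can finish at all. Edges used in opposite directions and targets lying on other routes are known sources of hardness for that problem. Our locks and gates are versions of these devices. In our setting a feasible optimal schedule is part of the input, and the reduction must control the makespan to the turn.

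Ma [8] gives a competitive analysis of MAPF in which new agents arrive over time. Ratios linear in the number of faults are known for a single traveller facing hidden blocked edges [10]. We use Yao's averaging argument [11], and the fact that agents on a fully occupied graph can only rotate along cycles, as in Yu and Rus [12].

## 2 Preliminaries

An instance consists of an undirected graph $G$ and agents with distinct sources and distinct targets. In each *turn*, every agent stays or moves to a neighbor. A schedule is *feasible* if it takes all agents to their targets, no two agents share a vertex at the end of a turn, and no two agents swap along an edge. As in [4], an agent may enter a vertex in the turn in which another leaves it. In particular, the agents on a fully occupied cycle may all advance together. The *length*, or makespan, of a schedule is its number of turns.

We are given a feasible schedule $\sigma$ of minimum length $\ell$. The *route* of an agent is its sequence of positions in $\sigma$, with waits removed. We consider two settings.

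* With **fixed routes**, every agent must follow its route, with any timing. Its *remaining distance* is the number of moves left on the route.
* With **free routes**, agents may move arbitrarily. The *remaining distance* is the distance in $G$ to the target.

**Malfunctions.** A *breakdown* is a triple $(a,r,d)$, where $d\ge1$ and $r$ lies between $1$ and the initial remaining distance of agent $a$. The first time the remaining distance of $a$ equals $r$, the agent becomes *immobile* for the next $d$ turns. This counts as $d$ malfunctions, and $a$ is called *faulty*. A *scenario* is a set of breakdowns, with at most one for each pair $(a,r)$.

A *repair* is a feasible schedule, in the chosen setting, in which immobile agents do not move. We write $\mathrm{OPT}$ for the minimum length of a repair. A repair is *delay-only* if it is obtained from $\sigma$ by inserting waits, as with the delay-$1$ operations of [4].

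**Protocols.** A deterministic *online protocol* knows the instance and $\sigma$. It maps every history to a collision-free move in which immobile agents stay. The history contains all positions so far and all breakdowns already triggered, with their durations. A run that never finishes has length $\infty$. A randomized protocol is a distribution over deterministic ones, and the scenario is chosen independently of its random choices.

The *competitive ratio* is the supremum of $\mathbb E[\text{length}]/\mathrm{OPT}$ over inputs with at most $f$ faulty agents, or with at most $k$ malfunctions. For lower bounds we fix a distribution over scenarios and consider an arbitrary deterministic protocol. Averaging then gives the same bound for randomized protocols.

## 3 Pausing

The protocol PAUSE follows $\sigma$, except that all agents wait whenever some agent is immobile.

The protocol ORDER keeps the routes and the order of visits to each vertex. In every turn it advances the largest set $M$ of mobile agents such that, for each $a\in M$:

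* the next visit to the vertex that $a$ is about to enter belongs to $a$, according to $\sigma$; and
* that vertex is empty or its occupant is in $M$.

Such sets are closed under union, so $M$ is well defined. Two agents never enter the same vertex, and a swap would imply a swap in $\sigma$. This is the behavior of CCBM as analyzed in [4, Theorem 3].

**Theorem 1.** *In both settings, if $\sigma$ is optimal, PAUSE and ORDER finish within $\min\{\ell+k,\mathrm{OPT}^2\}$ turns. This is at most $\min\{f+1,\,1+\sqrt k\}\cdot\mathrm{OPT}$.*

*Proof.* We have $\ell\le\mathrm{OPT}$. In every repair, a faulty agent suffers all its malfunctions before its last move. It therefore has at most $\mathrm{OPT}-1$ of them, and $k\le f\cdot\mathrm{OPT}$.

PAUSE waits for at most $k$ turns in total, and for at most $\mathrm{OPT}-1$ turns before each of the $\ell$ steps of $\sigma$. This gives the first bound. The second follows from $\ell+k\le(f+1)\mathrm{OPT}$ and $\min\{1+k/\mathrm{OPT},\mathrm{OPT}\}\le1+\sqrt k$.

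ORDER makes each move no later than PAUSE. Suppose that this holds for the steps of $\sigma$ before step $i$, and let PAUSE perform step $i$ in turn $t$. Let $M'$ contain the agents whose move of step $i$ is still outstanding under ORDER when turn $t$ begins. None is immobile, since its breakdowns began no later than under PAUSE. Each is the next visitor of its destination. If that destination is occupied, the occupant leaves it by step $i$ of $\sigma$ and so belongs to $M'$. Hence all of $M'$ moves in turn $t$. ∎

**Example 1.** Put $f+1$ agents on disjoint paths, one of length $\ell>f$ and the others of length $f$. Let the agent on the $i$-th short path break down at remaining distance $i$ for $\ell-f$ turns. Then $\mathrm{OPT}=\ell$, while PAUSE needs $\ell+f(\ell-f)$ turns.

ORDER is optimal on this example. In the next two sections we build instances on which every protocol loses essentially as much as PAUSE.

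## 4 Fixed Routes

**Theorem 2.** *Let $1\le f\le k$ and $q\ge2$ be integers. There are an instance on a planar graph of maximum degree $3$, an optimal schedule of length $\ell=\lceil k/f\rceil+O(q^8f)$, and a distribution over scenarios with $f$ faulty agents and $k$ malfunctions, such that:*

1. *each of these scenarios has a delay-only repair of length $\ell$;*
2. *every online fixed-route protocol has expected length at least $\ell+(1-1/q)k$, and has length at least $\ell+k$ with probability at least $(1-1/q)^f$.*

Already for $q=2$, every deterministic protocol therefore needs $\ell+k$ turns in some scenario.

**Theorem 3.** *Fix $1\le f\le k$. Given an instance on a planar graph of maximum degree $3$, an optimal schedule of length $\ell$, and a scenario with $f$ faulty agents and $k$ malfunctions, it is NP-hard to distinguish between the following cases:*

* *some delay-only repair has length $\ell$;*
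* *every fixed-route repair has length at least $\ell+k$.*

*For $f=1$ this holds even if the malfunctions occur in turns $1,\dots,k$. Moreover, let $\varepsilon>0$ and let $k$ be part of the input. On these graphs, the fixed-route optimum is NP-hard to approximate within $f+1-\varepsilon$ for each fixed $f$, and within $k^{1/2-\varepsilon}$ when $f$ is unrestricted.*

### 4.1 Paying Tolls

Both theorems come from one construction. A *toll circuit* $C$ is a circuit of binary $\wedge$- and $\vee$-nodes. Its input nodes are *tolls* $\tau_1,\dots,\tau_m$ and both literals of each of zero or more Boolean variables. Its output $o$ is an $\wedge$- or $\vee$-node that feeds no other node. We require that $C$ outputs $1$ whenever all tolls are $1$.

A set $S\subseteq[m]$ is *sufficient* if, for some assignment to the variables, $C$ outputs $1$ when exactly the tolls in $S$ are $1$. Supersets of sufficient sets are sufficient.

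**Lemma 4.** *Given a toll circuit $C$ and integers $f,D\ge1$, one can construct, in time polynomial in $|C|+f+D$, an instance on a planar graph of maximum degree $3$ and an optimal schedule $\sigma$ of length $\ell=D+O(f|C|^4)$. One agent, the runner, visits distinguished vertices $e_1,\dots,e_f$ in this order. There is also a keeper agent $x_{i,j}$ for each $i\in[f]$ and $j\in[m]$.*

*Suppose that $x_{i,j}$ breaks down after its first move for $d_{i,j}\in\{0,\dots,D\}$ turns, where $0$ means no breakdown, and that no other agent is faulty. Then:*

**(a)** *If there are sufficient sets $S_1,\dots,S_f$ with $d_{i,j}=0$ for all $j\in S_i$, there is a delay-only repair of length $\ell$.*

**(b)** *Every fixed-route repair determines sufficient sets $S_1,\dots,S_f$ and has length at least*
$$\ell+\sum_{i=1}^f\sum_{j\in S_i}d_{i,j}.$$
*The set $S_i$ depends only on the moves up to the turn in which the runner enters $e_i$. No keeper $x_{i',j}$ with $i'\ge i$ can move until after that turn.*

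*Proof of Theorem 2.* Take $m=q$ and $C=\bigwedge_{j<j'}(\tau_j\vee\tau_{j'})$. A set is sufficient exactly when it omits at most one toll. Put $D=\lceil k/f\rceil$ and write $k=d_1+\dots+d_f$ with $1\le d_i\le D$. Choose $J_1,\dots,J_f\in[q]$ independently and uniformly, and let $x_{i,J_i}$ break down for $d_i$ turns. Lemma 4(a), with $S_i=[q]\setminus\{J_i\}$, gives the first assertion.

Fix a deterministic protocol. Until the runner enters $e_i$, its history depends only on $J_1,\dots,J_{i-1}$. Hence so does $S_i$. If the runner never enters $e_i$, or the history at that point has no feasible completion, the length is $\infty$ and we put $S_i=[q]$. In all cases,
$$\Pr[J_i\in S_i\mid J_1,\dots,J_{i-1}]\ge1-1/q.$$
By Lemma 4(b), the length is at least $\ell+\sum_{i:J_i\in S_i}d_i$. Both bounds follow. ∎

*Proof of Theorem 3.* Given a 3-SAT formula $\phi$, take $m=1$ and $C=\tau_1\vee\phi$. The empty set is sufficient exactly when $\phi$ is satisfiable. Choose $D$ and $d_1,\dots,d_f$ as above, and let $x_{i,1}$ break down for $d_i$ turns. If $\phi$ is satisfiable, Lemma 4(a) gives length $\ell$. Otherwise every $S_i$ equals $\{1\}$, and Lemma 4(b) gives length at least $\ell+k$.

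We have $\ell\le D+cf|C|^4$ for a constant $c$. For fixed $f$, take $D=\lceil cf^2|C|^4/\varepsilon\rceil$ and $k=fD$. Then $\ell\le(1+\varepsilon/f)D$, so $(\ell+k)/\ell>f+1-\varepsilon$. For the other factor, take $D=f=\lceil(1+c|C|^4)^{1/(2\varepsilon)}\rceil$ and $k=f^2$. Then $(\ell+k)/\ell>f^{1-2\varepsilon}=k^{1/2-\varepsilon}$. Both reductions are polynomial. The variant with malfunctions in turns $1,\dots,k$ is proved at the end of Section 4.2. ∎

### 4.2 Proof of Lemma 4

**Sketch.** The runner has no time to spare and passes through $f$ blocks. Each block simulates $C$, and the runner can enter it only after the output is $1$. To set a toll to $1$, an agent must step into the runner's way. It can leave only after the keeper of that toll has finished a short walk, which cannot begin until the runner is close. Without a breakdown, the way clears just in time. With a breakdown, the runner loses its entire duration.

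**Gates and locks.** All routes will be paths. We write $\mathrm{in}(a,u)$ and $\mathrm{out}(a,u)$ for the turns in which agent $a$ enters and leaves vertex $u$. Routes will meet in only two ways.

Let $u$ be a non-target vertex on the route of $a$, and $u'$ a non-source vertex on the route of $b\ne a$. Suppose that neither lies on another route. A *gate* from $(a,u)$ to $(b,u')$ is a new edge $uu'$ together with a new *relay* agent whose route is $(u',u)$. The relay stays on $u$ forever, so it cannot move before $a$ leaves $u$. Until it moves, it blocks $u'$. Thus every feasible schedule on these routes satisfies
$$\mathrm{out}(a,u)\le\mathrm{in}(b,u').\tag{G}$$
Conversely, if (G) holds, the relay can move in turn $\mathrm{out}(a,u)$ without a collision. Relays move in this way in all schedules that we construct.

A *lock* is an edge $zz'$ traversed in opposite directions by two routes. Its ends are neither sources nor targets, and their four other neighbors are distinct. An agent *takes* the lock when it enters $\{z,z'\}$ and *frees* it when it leaves this set. Two agents inside a lock would face each other and could finish only by swapping. Hence:

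> **(L)** One of the two agents frees the lock no later than the other takes it.

Conversely, (L) excludes collisions at the lock. To verify a schedule, it is therefore enough to check (G) and (L).

**The agents of a block.** A *helper* $h$ has a route $(h^0,z,z',h^1)$, where $zz'$ is a lock. Each node $v$ of $C$ has a *messenger* $\mu_v$. Its route visits its source, its *in-vertices*, its *out-vertices* and its target, in this order. We use the following notation, creating new in- and out-vertices for each gate.

* $h\to\mu$ is a gate from $(h,h^0)$ to an in-vertex of $\mu$. It makes $\mu$ wait until $h$ takes its lock.
* $\mu\to h$ is a gate from an out-vertex of $\mu$ to $(h,h^1)$. It prevents $h$ from freeing its lock until $\mu$ leaves that out-vertex.
* $\mu\to\mu'$ is a gate from an out-vertex of $\mu$ to an in-vertex of $\mu'$.

Block $i$ consists of the following pieces.

1. *The entrance* is a gate from a new out-vertex of $\mu_o$ to the runner's vertex $e_i$.
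2. *A variable* has two helpers sharing a lock, one helper $h_\lambda$ for each of its literals $\lambda$. We add $h_\lambda\to\mu_\lambda$ and $\mu_o\to h_\lambda$.
3. *A toll* $\tau_j$ has a helper $y$ with route $(y^0,z,z',y^1)$ and a keeper $x=x_{i,j}$ with route $(x^0,x^1,x^2,x^3)$. The runner's route contains the section $(r_0,r_1,r_2,z',z)$, so the runner shares the lock with $y$. We add a gate from the runner's vertex $r_0$ to $(x,x^1)$, a gate from $(x,x^2)$ to $(y,y^1)$, and $y\to\mu_{\tau_j}$. See Figure 1.
4. *An $\wedge$-node* $v$ with inputs $v_1,v_2$ has the gates $\mu_{v_1}\to\mu_v$ and $\mu_{v_2}\to\mu_v$.
5. *An $\vee$-node* $v$ with inputs $v_1,v_2$ has two helpers $h_1,h_2$ sharing a lock. For $s=1,2$ we add $\mu_{v_s}\to h_s$ and $h_s\to\mu_v$.

```
   x0 --> x1 ---------------> x2 --> x3
          :                   :
          :                   y1     y0 . . . in-vertex of the messenger
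          :                   ^      |
          :                   |      v
      --> r0 --> r1 --> r2 -> z' === z -->     (runner)
```
*Figure 1: A toll. Dotted edges are gates, and the double edge is the lock.*

The runner visits $e_1$ and the toll sections of block $1$, then $e_2$ and the toll sections of block $2$, and so on.

**The construction of the graph $G$.** Omit for the moment the edges of the messengers' routes and the runner's edges outside toll sections. Each piece is then a forest or has exactly one cycle, so it is outerplanar. We can therefore put its vertices in an interval of a horizontal line and draw its edges below the line without crossings. In a toll, we place $r_0$ to the left of $z$, mirroring the piece if necessary.

Arrange the blocks from left to right. Within a block, place the entrance, then the variables, then the tolls, and then the other nodes in topological order. For $v\ne o$, the messenger $\mu_v$ starts at a new point at the left end of the block. It visits its in- and out-vertices from left to right and stops at a new point at the right end. The messenger $\mu_o$ does the same from right to left. In both cases the in-vertices come first. The runner starts to the left of all blocks and stops to their right.

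Draw the omitted edges as semicircles above the line, in general position. Two semicircles of the same route never cross. Replace each crossing of two routes $a,b$ by a lock $zz'$. Attach the incoming end of $a$ and the outgoing end of $b$ to $z$, and the other two ends to $z'$. Subdivide each of these four ends by a new vertex. The ends attached to $z$ are consecutive around the crossing, so the resulting graph is planar. It has maximum degree $3$ and $O(|C|^2)$ vertices per block. No edge of a piece has been subdivided.

Call the messengers and the helpers of variables and $\vee$-nodes the *circuit agents*. Let $P=O(|C|^2)$ bound their total number of moves in any block, and put $W=P+2$. Prepend a new path of $W^2$ edges to the runner's route. Let $\Theta=O(f|C|^4)$ be the resulting number of edges on this route. Then append a new path of $\Theta+D$ edges, so that the runner has
$$\ell=2\Theta+D$$
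moves. Finally, add a disjoint path of length $\ell$ with an agent that walks from one end to the other. Every feasible schedule of length $\ell$ is now optimal.

**Moving the circuit agents.** To *run* a node $v$, we make the following moves one at a time.

* If $v$ is a literal, its helper makes its first two moves.
* If $v$ is an $\vee$-node, the helper of one input that has already been run walks its entire route. The other helper then makes its first two moves.
* Finally, for every type of node, $\mu_v$ walks its entire route.

Given a sufficient set $S$ and an assignment that witnesses this, we define two lists of moves.

The *first list* runs the nodes of value $1$ in topological order. It includes $o$. It respects (G) and (L) provided that the toll helpers in $S$ have taken their locks. Indeed, only one literal of each variable is run, an $\wedge$-node is run after both its inputs, and an $\vee$-node is run after at least one.

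The *second list* is used after the first, once all toll helpers have taken their locks. It begins with the helpers of the true literals freeing their locks, which is allowed because $o$ has been run. It then runs all remaining nodes in topological order. Last, every circuit helper still holding a lock frees it, which is allowed because all messengers have finished.

Together the lists bring all circuit agents to their targets in at most $P$ moves. Two messengers never meet at a crossing, since each finishes before the next one in its block starts.

**Definition of $\sigma$.** The runner moves in every turn. Consider a toll, and let $t$ be the turn in which the runner leaves its vertex $r_0$. The keeper moves in turns $t,t+1,t+2$. The toll helper moves in turns $1,2,t+2$. It thus frees the lock in turn $t+2$, exactly when the runner takes it. Both gates at the keeper satisfy (G) with equality.

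In all blocks in parallel, the circuit agents execute both lists for $S=[m]$ and an arbitrary assignment. They make one move per turn, starting in turn $3$. They finish by turn $W$, while the runner is still on its initial path. So $\sigma$ is feasible and has length $\ell$.

**Claim 1.** *Part (a) holds.*

*Proof of the claim.* The runner keeps its timetable, as do the keepers and helpers of the tolls in $S_i$. For a toll outside $S_i$, postpone the keeper's three moves by $\Theta,\ \Theta+D,\ \Theta+D$ turns. Postpone the helper's three moves by $\Theta,\ \Theta,\ \Theta+D$ turns. The keeper now waits $D$ turns on $x^1$, which covers its breakdown. Its two gates still satisfy (G), and the helper takes its lock only after the runner has freed it.

In block $i$, use the lists for $S_i$. Make the $s$-th move of the first list in turn $sW$, and the $s$-th move of the second list in turn $\Theta+sW$. During the first list the runner is on its initial path, and the toll helpers in $S_i$ hold their locks. In particular, the entrance gate opens in time. During the second list the runner is on its final path, and all toll helpers have taken their locks. So (G) and (L) hold throughout. All agents finish by turn $2\Theta+D=\ell$.

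It remains to check that we only inserted waits. A circuit agent stays on each non-target vertex for at most $W$ turns in $\sigma$, and for at least $W$ turns in the repair. For keepers and toll helpers, the postponements are nondecreasing along the route. The single move of each relay is no earlier than in $\sigma$. ◇

Now consider any fixed-route repair. Let $S_i$ be the set of tolls of block $i$ whose helpers have taken their locks by the turn in which the runner enters $e_i$. The gates at the vertices $r_0$ prevent the keepers of this and later blocks from moving by that turn.

**Claim 2.** *Each $S_i$ is sufficient.*

*Proof of the claim.* Say that a node of block $i$ *fires* when its messenger enters its last in-vertex. Let $o$ fire in turn $t^*$. By (G), the runner enters $e_i$ after $t^*$, and no helper of a variable frees its lock by $t^*$. By (L), at most one helper of each variable has taken its lock by $t^*$. Choose an assignment that makes the literals of these helpers true, and set exactly the tolls in $S_i$ to $1$.

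We show by induction that every node firing by turn $t^*$ has value $1$. For an input node, (G) implies that its helper has taken its lock. For an $\wedge$-node, (G) implies that both inputs have fired. For an $\vee$-node, (G) implies that both helpers have taken their common lock. By (L), one of them has freed it, and by (G) the corresponding input has fired. Hence $o$ has value $1$. ◇

**Claim 3.** *If $j\in S_i$, the runner waits at least $d_{i,j}$ turns in the section of this toll.*

*Proof of the claim.* Let the runner leave $r_0$ in turn $t$. By (G), the keeper enters $x^1$ no earlier than $t$. It therefore leaves $x^2$ no earlier than $t+d_{i,j}+2$, and by (G) the helper frees the lock no earlier than that. The helper took the lock before the runner. By (L), the runner enters $z'$ no earlier than $t+d_{i,j}+2$. Without waiting, it would do so in turn $t+2$. ◇

The toll sections are disjoint and the runner has $\ell$ moves. Claims 2 and 3 therefore prove part (b). ∎

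**A breakdown at the start.** We finish the proof of Theorem 3. Let $f=m=1$ and $D=k$, and let the keeper enter $x^1$ in turn $t$ of $\sigma$. Prepend a new path of $t-1$ edges to its route, which it walks without waiting in $\sigma$. Let it break down at its new source, in turns $1,\dots,k$.

If $\phi$ is satisfiable, use the repair of Claim 1 with $S_1=\emptyset$, postponing all moves of the keeper by $\Theta+D$. Otherwise, Claim 2 shows that the toll helper takes the lock before the runner. The keeper leaves $x^2$ no earlier than turn $t+k+2$. So the runner enters $z'$ at least $k$ turns later than in $\sigma$, and the length is at least $\ell+k$. ∎

## 5 Free Routes

Gates and locks rely on agents being unable to turn back. When agents may replan, every move can be undone, and we need a different construction.

**Theorem 5.** *Let $f\ge1$ and $q\ge12$ be integers, and put $n=q^3f$. There are an instance on a fully occupied planar graph, an optimal schedule, and a distribution over scenarios such that the following holds with free routes.*

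1. *In each scenario, $f$ agents break down, each for $n$ turns upon first coming within distance $2$ of its target. Thus $k=q^3f^2$.*
2. *In each scenario, $\mathrm{OPT}\le(1+6/q)\,n$.*
3. *Every online protocol has expected length at least $(1-9/q)(f+1)\,n$.*

*Proof.*

**Sketch.** The graph is a ring of stations, and every passenger must reach the next station. A faulty passenger taking the short way breaks down at a place where it stops the whole ring. If it takes the long way, it breaks down where it can be bypassed. In hindsight, we send the faulty passengers the long way. A protocol does not know who they are, and the ring can carry only a small fraction of the passengers that far.

**The construction of the graph $G$.** Put $g=qf$, so that $n=q^2g$. Station $i\in\mathbb Z_g$ consists of six layers,
$$\{\alpha_i\},\quad B_i,\quad\{\beta_i\},\quad\{v_i,v_i'\},\quad\{\gamma_i\},\quad\{c_i\},$$
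where $B_i$ is a set of $n$ *bays*. Arrange all $6g$ layers cyclically in this order, which we call *forward*. Join every two vertices in consecutive layers. Of any two consecutive layers, at least one is a singleton, so $G$ is planar. We call the vertices $c_i$ *connectors*. The *track* is the set of all vertices $\alpha_i,\beta_i,v_i,\gamma_i,c_i$.

Name the bays of station $i$ as $b(i,h,j)$, where $h\in[qg]$ is the *batch* and $j\in\mathbb Z_q$. Every vertex holds an agent. The agent starting on $b(i,h,j)$ is a *passenger* with target $b(i+1,h,j+5)$. Every other agent has its source as its target.

**Definition of $\sigma$.** To *advance batch $h$*, we use $q+5$ turns. In the $j$-th of them, we rotate forward the cycle formed by the track and the bays $b(i,h,j)$, $i\in\mathbb Z_g$.

For $1\le j\le q$, the passenger on $b(i,h,j)$ moves exactly in turns $j,\dots,j+5$ and ends on its target. Now consider an agent on the track that is $j\le5$ steps before a layer of bays. It enters a bay in turn $j$, leaves it in turn $q+j$, and makes $j+(6-j)=6$ moves in total. Thus advancing a batch delivers its passengers and shifts the occupants of the track by one station. Nobody else moves.

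Advancing all $qg$ batches solves the instance, because the total shift is a multiple of $g$. Let $\sigma$ be any optimal schedule.

**The scenarios.** Choose a uniformly random sequence of $f$ distinct stations, and a uniformly random passenger from each. These passengers $x_1,\dots,x_f$ receive the breakdowns $(x_s,2,n)$.

For a passenger from station $i$, the vertices within distance $2$ of its target are the five layers from $\{c_i\}$ to $\{v_{i+1},v'_{i+1}\}$. We say that the passenger *approaches* in the turn in which it first enters this set. It approaches *the short way* if it enters at $c_i$, and *the long way* otherwise. A passenger that approaches the long way has visited all $g-1$ connectors other than $c_i$.

**Claim 4.** *In each scenario, $\mathrm{OPT}\le(1+6/q)n$.*

*Proof of the claim.* Choose one bay in each station so that all sources of faulty passengers are chosen. Let $K$ be the cycle through these bays and all vertices $\alpha_i,\beta_i,v_i',\gamma_i,c_i$. Reserve exactly $g$ batches, including every batch with a bay on $K$. We use four phases.

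1. Rotate $K$ backward $6g-8$ times. A faulty passenger from station $i$ reaches $v'_{i+1}$ in the last rotation, and this is when it approaches. All breakdowns begin together.
2. Advance the $(q-1)g$ unreserved batches. This uses no vertex $v'_i$ and no bay of $K$. It takes $(q-1)g(q+5)\ge n$ turns, so all breakdowns end. The occupants of the track shift by a multiple of $g$ stations, so they end this phase where they began it.
3. Rotate $K$ forward $6g-8$ times. This undoes the first phase.
4. Advance the $g$ reserved batches.

All agents are now on their targets. The length is at most $12g+qg(q+5)\le n+6qg=(1+6/q)n$. ◇

Fix a deterministic protocol and put $H=(f+1)n$. A faulty passenger *jams the ring* in the turn in which it approaches the short way. A passenger $a$ is *lucky* in a run if it approaches within the first $H$ turns and one of the following holds:

* it approaches the long way; or
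* it approaches the short way in a turn in which a faulty passenger other than $a$ jams the ring.

**Claim 5.** *If $L$ of the faulty passengers are lucky, the run has length at least $(f+1-L)n$.*

*Proof of the claim.* We may assume that the run finishes within $H$ turns. As all vertices are occupied and swaps are forbidden, each turn consists of rotations along disjoint cycles of $G$. A cycle through one connector passes through all connectors. Indeed, $c_i$ has two neighbors, and every other connector separates them in $G-c_i$. So in each turn, either all $g$ connectors receive a new occupant or none does. Call a turn of the first kind *active*.

Each of the $gn$ passengers must enter a connector. Hence there are at least $n$ active turns.

Every faulty passenger approaches within $H$ turns. The $f-L$ that are not lucky therefore jam the ring in distinct turns. Each such turn is active. It is followed by $n$ inactive turns, because a connector holds an immobile agent. These periods are disjoint and end before the run does. So there are at least $(f-L)n$ inactive turns. ◇

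**Claim 6.** *Each $x_s$ is lucky with probability at most $9/q$.*

*Proof of the claim.* Condition on the other $f-1$ faulty passengers. Then $x_s$ is uniform among the $(g-f+1)n\ge gn/2$ passengers of the remaining stations. Consider the *reference run* of the protocol, in which only those other $f-1$ passengers are faulty.

If $x_s=a$, the actual run and the reference run make the same moves up to and including the turn in which $a$ approaches. Hence $a$ is lucky in the actual run exactly when it is lucky in the reference run. It suffices to count the lucky passengers in the reference run.

In the first $H$ turns there are at most $gH$ entries into connectors. So at most $gH/(g-1)\le4fn$ passengers approach the long way during these turns. The ring is jammed in at most $f-1$ turns, and in each of them at most $g$ passengers approach the short way. The required probability is therefore at most
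$$\frac{4fn+fg}{gn/2}=\frac8q+\frac2{q^3}\le\frac9q.\qquad◇$$

By Claims 5 and 6, the expected length is at least $(f+1-9f/q)n\ge(1-9/q)(f+1)n$. ∎

**Corollary 6.** *Assume that the initial schedule is optimal. With fixed routes, and also with free routes, the best competitive ratio is exactly $f+1$ for at most $f$ faulty agents, and $\Theta(\sqrt k)$ for at most $k\ge1$ malfunctions. This holds for both deterministic and randomized protocols.*

*Proof.* Theorem 1 gives the upper bounds.

For fixed routes, Theorem 2 gives a ratio of at least $1+(1-1/q)k/\ell$. This tends to $f+1$ when first $k\to\infty$ and then $q\to\infty$. With $q=2$ and $f=\lceil\sqrt k\rceil$, we have $\ell=O(\sqrt k)$, and the ratio is $\Omega(\sqrt k)$.

For free routes, Theorem 5 gives a ratio of at least $(f+1)(q-9)/(q+6)$, which tends to $f+1$ as $q\to\infty$. For large $k$, take $q=24$ and $f=\lfloor\sqrt{k/24^3}\rfloor$. The ratio is then at least $(f+1)/2=\Omega(\sqrt k)$. ∎

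## 6 Conclusion

Measured against the best repair in hindsight, pausing and the counter protocol of [4] have the best possible ratio in terms of the number of faulty agents. In terms of the number of malfunctions, they are optimal up to a constant factor. With fixed routes, even advance knowledge of the malfunctions does not let a polynomial-time algorithm lower the factor $f+1$ by a constant, unless $\mathrm P=\mathrm{NP}$.

Two questions remain open. Our hardness result concerns fixed routes only. Does it also hold with free routes? And our lower bound for free routes needs a fully occupied graph of large degree. Can randomized replanning do better on bounded-degree graphs in which a constant fraction of the vertices is empty?
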